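# Sampling Beats Scanning: The Approximation Factor of RETRIEVE's Coreset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

RETRIEVE selects $k$ of $m$ unlabeled points so that one gradient step on them lowers the labeled loss. Its greedy routine saves time by inspecting only $s$ random candidates per round. The existing guarantee concerns a shifted objective and need not imply any decrease of the loss. We determine what fraction of the best possible decrease the routine obtains, for all $m$, $k$ and $s$. We let it decline harmful candidates, and we allow an additive Taylor remainder, which is unavoidable. With $c=ks/m$, the worst-case approximation factor is

$$\Theta\Big(B\ln k+\frac1c+\min\Big\{\frac{c}{\ln(2+c)},\,k^{1/4}\Big\}\Big).$$

Here $B=1$ for the squared loss. For cross-entropy, $e^{-B}\ge 1/k$ is a lower bound on the initial predicted probabilities. Thus the usual sample size loses a factor $\Theta(\log k)$, while scanning every candidate loses $\Theta(k^{1/4})$, even with exact marginal gains. For the squared loss we identify the first factor as $(\frac14+o(1))\ln k$. We also give a one-pass variant that obtains a $1-1/e-\epsilon$ fraction of the best decrease, up to a comparable remainder.

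## 1 Introduction

Semi-supervised learning (SSL) spends most of its computation on unlabeled data. RETRIEVE [1] reduces this cost by training on a coreset chosen to minimize the labeled loss after one gradient step. GLISTER [2] and GREATS [3] use the same kind of objective for supervised learning and for language models.

Selection must itself be cheap, so RETRIEVE simplifies the greedy algorithm in two ways. It replaces marginal gains by first-order Taylor scores, and it searches only a random sample in each round. The supporting theory is weak submodularity, which treats the sampled algorithm as an approximation of full greedy whose guarantee improves with the sample size.

The loss decrease, however, is neither monotone nor weakly submodular. Two gradients can be harmful separately and useful together, because their harmful components cancel. The proof in [1] adds a multiple of the coreset size to the objective, making all marginal gains positive. This preserves the best coreset of size $k$, but it does not preserve approximation factors. Our first question is therefore: *How much of the best achievable decrease in labeled loss does RETRIEVE's selection obtain?*

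The sample size also needs examination. The text of [1] invokes stochastic greedy [5], which samples about $(m/k)\ln(1/\epsilon)$ candidates. Its pseudocode prints $m\ln(1/\epsilon)$, which amounts to a full scan. Our second question is: *Does inspecting more candidates give a better coreset?*

In the worst case, it can give a much worse one. A full scan may use up scarce points that are needed to cancel the side effects of many useful points. With a small sample, a random portion of the optimal coreset stays uninspected for a long time, and its gradients still cancel.

### 1.1 Our Contributions

- **A guarantee on the actual loss decrease:** At the usual sample size, the factor lost is $O(B\log k)$. We assume no submodularity, strong convexity or eigenvalue bound (Theorem 2).
- **Tight bounds for every sample size:** Two-dimensional instances match each term of our upper bound (Theorems 1 and 4). For the squared loss at the usual sample size, the leading constants match too.
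- **Look-ahead selection:** Scoring candidates at an extrapolated parameter removes the logarithm, using one pass over the unlabeled gradients (Theorem 3).

### 1.2 Related Work

**One-step data selection:** The closest results are the weak-submodularity theorems of [1, 2]. In [1], the shift per point exceeds every marginal gain. A factor below $1/2$ for the shifted function therefore certifies no positive loss decrease. The factor proved there for cross-entropy, $1-e^{-1/(2R^2+1)}$, is below $1/2$ once the feature norm bound $R$ reaches $1/2$. Agrawal et al. [4] note that the GREATS objective is non-monotone. They obtain eigenvalue-dependent guarantees, building on [7], by letting the selected points carry optimized weights. We keep the unit weights of [1–3].

**Randomized greedy algorithms:** Stochastic greedy nearly matches the greedy guarantee for monotone submodular [5] and weakly submodular [6] functions. Randomization is known to protect greedy on non-monotone submodular functions [8], and Sakaue [9] shows this for stochastic greedy with a rule that declines harmful points. We borrow that rule and the sampling estimate of [5]. The remainder of those analyses needs submodularity. Lu et al. [10] observe that greedy can be worse than random for the related problem of ordering gradients.

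**Convex optimization:** Our path-length lemma is analogous to the square-root-of-logarithm bound of Gupta et al. [11] for gradient flow on quadratics, though the process and proof differ. Look-ahead selection combines a time-varying objective, as in distorted greedy [13], with the conditional-mean comparison of Agrawal and Devanur [12]. We do not claim that it is optimal among all algorithms.

## 2 Preliminaries

**Notation:** Let $\mathcal U=\{1,\dots,m\}$ index the unlabeled set, and let $2\le k\le m$. As in [1], $L_S$ is the labeled loss, $l_{uj}$ and $\mathbf m_j$ are the loss and mask of unlabeled point $j$, $\alpha$ is the learning rate, and $\lambda$ is the unlabeled loss coefficient. Put

$$\bar\theta=\theta-\alpha\nabla L_S(\theta),\qquad v_j=-\alpha\lambda\,\mathbf m_j\nabla l_{uj}(\theta),$$

$$F(x)=L_S(\bar\theta)-L_S(\bar\theta+x),\qquad f(\mathcal S)=F\Big(\sum_{j\in\mathcal S}v_j\Big),\qquad \mathrm{OPT}=\max_{|\mathcal S|\le k}f(\mathcal S).$$

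This maximization is the one-step selection problem of [1]. The unlabeled loss is arbitrary, so the $v_j$ are arbitrary vectors.

**Labeled loss:** Following [1], only the last layer is updated. A displacement $x$ therefore changes the output on labeled point $i$ by $J_ix$, for a linear map $J_i$. Write $|\cdot|$ for the Euclidean norm. We consider two losses, each summed over the labeled points.

- *Squared loss*, meaning half the squared error. Set $\|x\|^2=\sum_i|J_ix|^2$ and $B=1$.
- *Cross-entropy*, with softmax predictions $p_i(x)$ at $\bar\theta+x$. Set $\|x\|^2=\frac12\sum_i|J_ix|^2$. Let $B\ge1$ be such that all entries of all $p_i(0)$ are at least $e^{-B}$.

In both cases $F$ is concave and $F(0)=0$. Let $G=\max_j\|v_j\|$.

## 3 Guarantees for Greedy Selection

### 3.1 Problem Formulation

> **Algorithm 1: Greedy selection with sample size $s$.** Set $\mathcal S_0=\emptyset$ and $x_0=0$. For $t=0,\dots,k-1$:
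>
> 1. Draw a uniform subset $V_t$ of $\mathcal U_t=\mathcal U\setminus\mathcal S_t$, of size $\min(s,|\mathcal U_t|)$.
> 2. Find the $j\in V_t$ with the largest score $\langle\nabla F(x_t),v_j\rangle$, breaking ties by index.
> 3. If this score is positive, add $j$ to the coreset and set $y_t=v_j$. Otherwise set $y_t=0$.
> 4. Set $x_{t+1}=x_t+y_t$.

The *exact-gain rule* replaces the score by $F(x_t+v_j)-F(x_t)$. We call $c=ks/m$ the *oversampling factor*. The usual choice is $c\approx\ln(1/\epsilon)$, and a full scan has $c=k$.

Algorithm 1 is the selection routine of [1] with the positivity test added. The constraint $|\mathcal S|\le k$ permits this test. Without it, the routine can be forced to add arbitrarily harmful points.

An additive error is also necessary. Take $F(x)=\varepsilon\langle\mathbf 1,x\rangle-\frac12|x|^2$ with small $\varepsilon>0$, and let the $v_j$ be the standard basis. Then $\mathrm{OPT}=0$, while Algorithm 1 returns value $k\varepsilon-kG^2/2$. We therefore define

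$$W=\mathbb E f(\mathcal S_k)+kG^2,\qquad \Gamma(m,k,s)=\sup\frac{\mathrm{OPT}}{W}.$$

The supremum is over instances with $\mathrm{OPT}>0$, for the given loss and $B$. So $\Gamma$ is the best factor in the guarantee

$$\mathbb E f(\mathcal S_k)\ge \mathrm{OPT}/\Gamma-kG^2.$$

If the unlabeled loss is averaged over the coreset and individual gradients are bounded, then $kG^2=O(1/k)$.

### 3.2 The Worst-Case Factor

**Theorem 1.** *Let $m\ge k\ge2$ and $1\le s\le m$. For the squared loss, and for cross-entropy with $1\le B\le\ln k$,*

$$\Gamma(m,k,s)=\Theta\Big(B\ln k+\frac1c+\min\Big\{\frac{c}{\ln(2+c)},\,k^{1/4}\Big\}\Big),$$

*with absolute constants. The upper bound holds for every $B\ge1$.*

*For the squared loss, if $k\to\infty$ and $1/c+c/\ln(2+c)=o(\ln k)$, then*

$$\Gamma(m,k,s)=\big(\tfrac14+o(1)\big)\ln k.$$

Appendix D derives this from Theorems 2 and 4. The upper bounds hold in a finer form on each instance. Let $\kappa=kG/\sqrt W$, which compares the distance that $k$ updates can travel with the decrease obtained. Appendix A shows that $\kappa\le\sqrt{2k}$.

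**Theorem 2.** *Suppose $\mathrm{OPT}>0$. Under either the Taylor rule or the exact-gain rule:*

*(a) If $c\le k/4$, then for an absolute constant $C$,*

$$\mathrm{OPT}\le C\Big(B\ln(2+\kappa)+\frac1c+\frac{c}{\ln(2+c)}\Big)W.$$

*(b) If $c\ge1/2$, then $\mathrm{OPT}\le(13+38\sqrt\kappa)\,W$.*

Appendix A contains the proof.

### 3.3 Look-Ahead Algorithm

The logarithm arises because greedy can move the predictions a long way for little gain, leaving no room for better points. The following variant charges for this movement in advance.

> **Algorithm 2: Look-ahead selection.** Assign each point independently to a uniformly random round, and let $V_t$ be the points of round $t$. Put $\rho_t=1/e+(1-1/e)t/k$. Run steps 2–4 of Algorithm 1 with scores $\langle\nabla F(x_t/\rho_{t+1}),v_j\rangle$, adding nothing if $V_t$ is empty.

It computes $m$ scores and $k$ labeled gradients.

**Theorem 3.** *For either loss, every $B$ and every $\epsilon\in(0,1)$, Algorithm 2 satisfies*

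$$\mathbb E f(\mathcal S_k)\ge(1-1/e-\epsilon)\,\mathrm{OPT}-\big(5+4\ln(1/\epsilon)\big)kG^2.$$

See Appendix B for the proof.

## 4 Worst-Case Instances

Each term of Theorem 1 has a separate cause.

**Too few candidates:** Most useful points are never seen.

**Large, inefficient updates:** Greedy prefers long updates with little gain per unit length to short updates with more. This can recur over logarithmically many scales.

**Too many candidates:** Scarce points are exhausted before the points they balance can be selected.

**Theorem 4.** *Let $m\ge k\ge 2$ and $1\le s\le m$.*

*(a) For both losses, $\Gamma\ge\max\{1,1/(2c)\}$.*

*(b) As $k\to\infty$, uniformly in $m$ and $s$, we have $\Gamma\ge(\frac14-o(1))\ln k$ for the squared loss. For cross-entropy with $1\le B\le\ln k$, we have $\Gamma=\Omega(B\ln k)$.*

*(c) If $M\ge4$ is an integer with $M^4\le k$ and $M\ln M\le c$, then $\Gamma\ge M/128$. This holds for both losses, and also under the exact-gain rule.*

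The constructions are in Appendix C. By Theorems 2(b) and 4(c), full greedy has factor $\Theta(k^{1/4})$ under either rule. The GREATS rule [3], as written in [4], is the full-scan Taylor rule for $F(x)=\langle b,x\rangle-\frac12|x|^2$. With the positivity test, its factor on that objective is therefore also $\Theta(k^{1/4})$.

## 5 Conclusion and Broader Impacts

We determined the approximation factor of RETRIEVE's selection step at every sample size. Subsampling was introduced to save time, but it also improves the worst-case factor from polynomial to logarithmic. This supports the cheaper implementation when computation and energy are limited.

**Limitations:** The results concern one selection step and its labeled loss, not final test accuracy. The hard instances are synthetic, the logarithmic ones need very large $k$, and we report no experiments. We do not determine the dependence on $B$ when $B>\ln k$.

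# Supplementary Material

## A Proof of Theorem 2

### A.1 Proof Sketch

We find an early round at which the expected best score is small and the predictions have moved little (Lemma 4). If an optimal coreset were still available then, concavity would bound its value. Some of it may have been selected, so we use a rescaled copy of its uninspected part (Lemma 5). For large samples, we instead bound how much the scores of the selected points have changed.

### A.2 Notation

Fix an optimal set $\mathcal S^*$, with vector sum $x^*$. Define

$$D(y,x)=F(x)+\langle\nabla F(x),y-x\rangle-F(y)\ge0.$$

Since $F(0)=0$, concavity can be written as

$$F(y)\le D(0,x)+\langle\nabla F(x),y\rangle.\tag{1}$$

For the squared loss, let $d(x,y)=\|x-y\|$ and $\beta=1/2$. For cross-entropy, let $d(x,y)^2=2\sum_i|\sqrt{p_i(x)}-\sqrt{p_i(y)}|^2$ and $\beta=1+B/2$. Both are pseudometrics.

For $U\subseteq\mathcal U$ and a uniform sample $V\subseteq U$ of size $\min(s,|U|)$, put

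$$H_U(g)=\mathbb E\max\big(0,\max_{j\in V}\langle g,v_j\rangle\big).$$

Write $g_t=\nabla F(x_t)$, $a_t=\mathbb E H_{\mathcal U_t}(g_t)$ and $A_t=\sum_{u<t}a_u$.

### A.3 Loss Geometry and Sampling

**Lemma 1.** *For all $x,y,v$:*

*(i) $\frac12d(x,y)^2\le D(y,x)\le\frac12\|x-y\|^2$.*

*(ii) $|\langle\nabla F(x)-\nabla F(y),v\rangle|\le2d(x,y)\|v\|$.*

*(iii) $D(0,x)\le\beta\,d(0,x)^2$.*

*Proof.* The squared-loss case is immediate. For cross-entropy, $D(y,x)=\sum_i\mathrm{KL}(p_i(x)\,\|\,p_i(y))$.

The lower bound in (i) is the standard inequality $\mathrm{KL}(p\|q)\ge|\sqrt p-\sqrt q|^2$. For the upper bound, the second derivative of log-sum-exp in direction $u$ is $\mathrm{Var}_p(u)\le(\max u-\min u)^2/4\le|u|^2/2$.

Part (ii) follows from $|p-q|\le2|\sqrt p-\sqrt q|$ and Cauchy–Schwarz.

Part (iii) is a classical comparison [14]. With $r_a=\sqrt{p_a/q_a}\le e^{B/2}$, we have $\mathrm{KL}(p\|q)=\sum_aq_a(2r_a^2\ln r_a-r_a^2+1)$. It suffices to show that

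$$2r^2\ln r-r^2+1\le\big(2+2\max(0,\ln r)\big)(r-1)^2.$$

For $r\le1$, this holds because $3-4/r+1/r^2-2\ln r$ is decreasing and vanishes at $1$. For $r\ge1$, it reads $2(2r-1)\ln r\le(r-1)(3r-1)$, which follows from $2\ln r\le r-1/r$. ∎

By (i), under either rule,

$$a_t-G^2/2\le\mathbb E[F(x_{t+1})-F(x_t)]\le a_t,\qquad \langle g_t,y_t\rangle\ge0.\tag{2}$$

Summing gives $W\ge A_k+kG^2/2$, so

$$A_k\le W,\qquad kG^2\le2W.\tag{3}$$

If $\mathrm{OPT}>0$, some initial score is positive by (1). Hence $W\ge a_0>0$ and $\kappa\le\sqrt{2k}$.

**Lemma 2.** *Let $V$ be the sample from $U$, and let $N\subseteq U$.*

*(i) If $U'\subseteq U$, then $|U'|H_{U'}(g)\le|U|H_U(g)$.*

*(ii) We have $\Pr(V\cap N\ne\emptyset)\ge|N|/(|N|+k/c)$, and*

$$\sum_{j\in N}\langle g,v_j\rangle\le(|N|+k/c)H_U(g).$$

*(iii) If $p=s/|U|<1$, then $\mathbb E\|\sum_{j\in N}(1_{j\in V}-p)v_j\|^2\le p|N|G^2$.*

*Proof.* (i) Write $M=|U|$. Summing over the position of the first hit, the sample meets a given set of size $b\ge1$ with probability

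$$\pi(M,b)=\frac bM\sum_{i=0}^{\min(s,M)-1}\ \prod_{l=1}^{i}\Big(1-\frac{b-1}{M-l}\Big)_+.$$

Thus $M\pi(M,b)$ is nondecreasing in $M$. By its definition it is also nondecreasing in $b$. Apply this to the sets $\{j:\langle g,v_j\rangle>z\}$ and integrate over $z>0$.

(ii) The probability of missing $N$ is at most $(1-|N|/m)^s\le1/(1+c|N|/k)$. Conditional on a hit, a uniform element of $V\cap N$ is uniform in $N$, and its score is at most the best sampled score.

(iii) The inclusion indicators have covariance matrix $p(1-p)\frac{M}{M-1}(I-\mathbf 1\mathbf 1^\top/M)\preceq pI$. ∎

### A.4 Length of the Greedy Path

**Lemma 3.** *If $0\le t\le u\le k/2$ and $\Delta=u-t$, then*

$$\tfrac12\,\mathbb E\,d(x_t,x_u)^2\le\Delta a_t-(A_u-A_t)+\Delta^2a_t/k+\Delta W/k.$$

*Proof.* For $t\le l<u$ we have $|\mathcal U_l|\ge k/2$. Conditioning on the past at round $l$ and using Lemma 2(i),

$$\mathbb E\langle g_t,y_l\rangle\le\mathbb E H_{\mathcal U_l}(g_t)\le\big(1+2(l-t)/k\big)a_t.$$

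Hence $\mathbb E\langle g_t,x_u-x_t\rangle\le(\Delta+\Delta^2/k)a_t$. By (2) and (3), $\mathbb E[F(x_u)-F(x_t)]\ge A_u-A_t-\Delta W/k$. Subtracting bounds $\mathbb E D(x_u,x_t)$, and Lemma 1(i) completes the proof. ∎

**Lemma 4.** *Let $0<T\le k/2$ and $0<\delta\le1$. There is a deterministic round $\tau\le T$ with $a_\tau\le2W/T$ and*

$$\mathbb E\,d(0,x_\tau)^2\le W\Big(\sqrt{(1+\delta)\ln(2+\kappa)}+9/\delta\Big)^2.\tag{4}$$

*If $\delta=1$, the same round satisfies*

$$\sum_{t<\tau}\mathbb E\,d(x_t,x_\tau)\le16T\sqrt W.\tag{5}$$

*Proof.* **Blocks.** Let $\hat a_0\ge\dots\ge\hat a_{k-1}\ge0$ be the slopes of the least concave majorant of $t\mapsto A_t$. Their sum is $A_k\le W$.

For $\eta>0$, put $\tau(\eta)=\#\{t:\hat a_t>\eta\}\le W/\eta$. The majorant touches $A$ at $\tau(\eta)$. Therefore $a_{\tau(\eta)}\le\eta$ whenever $\tau(\eta)<k$.

Set $r=1+\delta$ and $I=\lceil\ln(2+\kappa)/\ln r\rceil$. For an offset $\sigma\in[0,1]$ and $0\le i\le I$, put

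$$\eta_i=(W/T)r^{i+\sigma},\qquad \tau_i=\tau(\eta_i)\le Tr^{-i}.$$

Take $\tau=\tau_0$, so that $a_\tau\le2W/T$. Note also that $\tau_IG\le kG/(2+\kappa)\le\sqrt W$.

For $1\le i\le I$, block $i$ consists of the rounds $\tau_i\le t<\tau_{i-1}$. These are the rounds with $\eta_{i-1}<\hat a_t\le\eta_i$. Its length $\Delta_i$ satisfies

$$\Delta_i\le Tr^{1-i},\qquad\eta_i\Delta_i\le2W.\tag{6}$$

**Choice of offset.** Let $b_i$ be the sum of $\eta_i-\hat a_t$ over block $i$. For uniform $\sigma$, rounding a positive number up to the grid $\{(W/T)r^{i+\sigma}:i\in\mathbb Z\}$ multiplies it by $r^\xi$, with $\xi$ uniform on $[0,1]$. Since $\mathbb E r^\xi\le1+\delta/2$, we can fix $\sigma$ so that $\sum_ib_i\le\delta W/2$.

**Proof of (4).** Lemma 3 and (6) give

$$\mathbb E\,d(x_{\tau_i},x_{\tau_{i-1}})^2\le2b_i+6W\Delta_i/k.$$

Also $d(0,x_{\tau_I})\le\tau_IG\le\sqrt W$. The triangle inequality in $L^2$ and Cauchy–Schwarz yield

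$$\big(\mathbb E\,d(0,x_\tau)^2\big)^{1/2}\le\sqrt W+\sqrt{I\delta W}+\frac{\sqrt{3W}}{1-r^{-1/2}}.$$

Now use $I\delta\le1+(1+\delta)\ln(2+\kappa)$ and $1-r^{-1/2}\ge\delta/4$.

**Proof of (5).** For $\tau_i\le t\le\tau_{i-1}$, Lemma 3 and (6) give $\mathbb E\,d(x_{\tau_i},x_t)^2\le7W$. Treat $[0,\tau_I)$ as block $I+1$, along which the path has length at most $\sqrt W$. Every $t$ in block $i$ then has $\mathbb E\,d(x_t,x_\tau)\le(i+1)\sqrt{7W}$. With $r=2$, the sum in (5) is at most

$$T\sqrt{7W}\sum_{i\ge1}(i+1)2^{1-i}=6T\sqrt{7W}\le16T\sqrt W.\qquad∎$$

### A.5 The Uninspected Part of the Optimum

**Lemma 5.** *Suppose $c\le k/4$. Put $\bar\omega=\sqrt{2+c}$ and $T=k\ln(2+c)/(8(1+c))$. Every deterministic round $\tau\le T$ satisfies*

$$\Big(1-\frac{2+c}{2k}\Big)\mathrm{OPT}\le\mathbb E D(0,x_\tau)+(3+\bar\omega/c)\,ka_\tau+\bar\omega kG^2.$$

*Proof.* Let $N_t$ be the points of $\mathcal S^*$ that appear in no sample before round $t$. Define

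$$p_t=s/|\mathcal U_t|,\qquad\omega_t=\prod_{u<t}(1-p_u)^{-1},\qquad Y_t=\omega_t\sum_{j\in N_t}v_j.$$

Since $T\le k/2$, we have $p_t\le2c/k\le1/2$ for $t\le\tau$. Thus $\omega_{t+1}\le2\omega_t$ and $\omega_\tau\le e^{4cT/k}\le\bar\omega$. Both $Y_t$ and $\omega_t|N_t|$ are martingales, with means $x^*$ and $|\mathcal S^*|\le k$.

Let $\mathbb E_t$ denote expectation given the past at round $t$. Lemma 2(iii) gives

$$\mathbb E_t\|Y_{t+1}-Y_t\|^2\le\omega_{t+1}(\omega_{t+1}-\omega_t)|N_t|G^2\le2G^2\,\mathbb E_t\big[\omega_{t+1}^2|N_{t+1}|-\omega_t^2|N_t|\big].$$

Summing, $\mathbb E\|Y_\tau-x^*\|^2\le2\bar\omega kG^2$. Since $\mathbb E Y_\tau=x^*$, Lemma 1(i) implies

$$\mathbb E F(Y_\tau)\ge\mathrm{OPT}-\bar\omega kG^2.\tag{7}$$

The same calculation with each $v_j$ replaced by $1$ gives $\mathrm{Var}(\omega_\tau|N_\tau|)\le2\bar\omega k$. By Chebyshev's inequality, the event $\omega_\tau|N_\tau|\le3k$ fails with probability at most $\bar\omega/(2k)$.

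On this event, (1) and Lemma 2(ii) give

$$F(Y_\tau)\le D(0,x_\tau)+(3+\bar\omega/c)\,kH_{\mathcal U_\tau}(g_\tau),$$

and the right side is always nonnegative. Off the event, concavity and $\omega_\tau\ge1$ give $F(Y_\tau)\le\omega_\tau f(N_\tau)\le\bar\omega\,\mathrm{OPT}$. Take expectations and compare with (7). ∎

### A.6 Proof

**Part (a).** Apply Lemma 4 with the $T$ of Lemma 5. Together with Lemma 1(iii) and (3), these lemmas give

$$\Big(1-\frac{2+c}{2k}\Big)\frac{\mathrm{OPT}}W\le\beta\Big(\sqrt{(1+\delta)\ln(2+\kappa)}+\frac9\delta\Big)^2+O\Big(\frac1c+\frac c{\ln(2+c)}\Big).\tag{8}$$

The coefficient on the left is at least $3/8$. Take $\delta=1$.

**Part (b).** Apply Lemma 4 with $\delta=1$ and $T=k/(2+\sqrt\kappa)$. By concavity,

$$\mathrm{OPT}\le F(x_\tau)+\sum_{j\in\mathcal S^*\setminus\mathcal S_\tau}\langle g_\tau,v_j\rangle-\sum_{j\in\mathcal S_\tau\setminus\mathcal S^*}\langle g_\tau,v_j\rangle.$$

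The first term has expectation at most $W$. By Lemma 2(ii), the second has expectation at most $3ka_\tau\le6(2+\sqrt\kappa)W$. For the third, (2) and Lemma 1(ii) give

$$-\langle g_\tau,y_t\rangle\le\langle g_t-g_\tau,y_t\rangle\le2G\,d(x_t,x_\tau).$$

By (5), its expected contribution is at most $32GT\sqrt W\le32\sqrt\kappa\,W$. ∎

## B Proof of Theorem 3

Let $\gamma=1-1/e$, $\hat x_t=x_t/\rho_{t+1}$, $g_t=\nabla F(\hat x_t)$ and $\Phi_t=\rho_tF(x_t/\rho_t)$. Then $\Phi_0=0$ and $\Phi_k=f(\mathcal S_k)$.

The map $\rho\mapsto\rho F(x/\rho)$ is concave, with derivative $D(0,x/\rho)$. Increasing $\rho$ first and then adding $y_t$ gives

$$\Phi_{t+1}-\Phi_t\ge P_t-eG^2/2,\qquad\text{where } P_t=\frac\gamma kD(0,\hat x_t)+\langle g_t,y_t\rangle\ge0.$$

Pad $\mathcal S^*$ to size $k$ with fictitious zero vectors, also assigned to independent uniform rounds. Let $Z_t$ be the vector of a uniform member of $\mathcal S^*$ assigned to round $t$, or zero if there is none. Put

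$$\gamma_k=1-(1-1/k)^k\ge\gamma,\qquad Y_t=(k/\gamma_k)\,\mathbb E_tZ_t.$$

By symmetry, $\mathbb E Y_t=x^*$. Since $\langle g_t,y_t\rangle\ge\max(0,\langle g_t,Z_t\rangle)$, inequality (1) gives $\mathbb E P_t\ge(\gamma/k)\,\mathbb E F(Y_t)$.

The vector $Y_t$ depends only on which members of $\mathcal S^*$ have round at least $t$. These $k$ indicators are independent, each with variance at most $(k-t)/k$. A member that is still waiting enters round $t$ with probability $1/(k-t)$, and only then can it change $Z_t$, by at most $2G$. Flipping one indicator therefore changes $Y_t$ by at most $2kG/(\gamma(k-t))$.

The Efron–Stein inequality bounds the variance by the sum of the expected single-variable conditional variances. It gives

$$\mathbb E\|Y_t-x^*\|^2\le\frac{4k^2G^2}{\gamma^2(k-t)},\qquad\text{so}\qquad\mathbb E P_t\ge\frac\gamma k\mathrm{OPT}-\frac{2kG^2}{\gamma(k-t)}.$$

Use this for $t<(1-\epsilon)k$, where $\sum1/(k-t)\le1+\ln(1/\epsilon)$. Use $P_t\ge0$ for the other rounds. Then

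$$\mathbb E\Phi_k\ge\gamma(1-\epsilon)\mathrm{OPT}-\Big(\frac2\gamma\big(1+\ln(1/\epsilon)\big)+\frac e2\Big)kG^2,$$

which implies the theorem. ∎

## C Proof of Theorem 4

### C.1 Notation and Reduction to Planar Instances

We use displacements $(z,w)\in\mathbb R^2$, the seminorm $|z|$, and the objective $F(z,w)=w-\psi(z)$. There are two cases:

- *Quadratic:* $\psi(z)=z^2/2$, with $Z=1$.
- *Logistic:* $\psi(z)=\ln(1+e^{z-Z})-\ln(1+e^{-Z})$, with $Z=B/2$.

These objectives are limits of the losses in Section 2 as $n\to\infty$. For the squared loss, two labeled points with outputs $z$ and $w/n$, and targets $0$ and $n$, give the quadratic case.

For cross-entropy, use two classes with logits $(u/2,-u/2)$.

- The term $w$ comes from $n$ points of the first class with $u=2w/n$.
- The quadratic $\psi$ comes from $n$ points of each class with $u=z\sqrt{2/n}$.
- The logistic $\psi$ comes from one point of the second class with $u=z-Z$.

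All initial probabilities are at least $1/(1+e^{B/2})>e^{-B}$. In every case, values and gradients converge, and the limiting seminorm is at most $|z|$.

We analyze the limiting instances with arbitrary tie-breaking, in the following sense. Before each sample, the remaining points are ranked by nonincreasing score. An initial segment, containing every positive-score point and no negative-score point, is declared *acceptable*. The first acceptable sampled point is selected. For the exact-gain rule, read gains for scores.

There are finitely many coresets, so all strict comparisons among scores and zero persist for large $n$. The algorithm on the actual instance is then a run of this kind. It therefore suffices to bound all such runs.

### C.2 Proof of Part (a)

Take the quadratic case, with $k$ vectors equal to $(0,1)$ and the rest zero. Then $G=0$ and $\mathrm{OPT}=k$, so $\Gamma\ge1$.

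If $c<1/2$, then $m>2k$. Each sample contains a nonzero vector with probability at most $sk/(m-k)\le2c$. Hence $W\le2ck$. ∎

### C.3 Proof of Part (b)

**Instance.** Use the quadratic case with $Q(\xi)=\xi$ for the squared loss, and the logistic case with $Q(\xi)=\xi^2/2$ for cross-entropy. In both, $\psi'(Z)=Q(1)$. Let $\ell=\ln k$ be large, so that $Z\le\ell$. Define

$$h_0=\frac1{\ell\sqrt k},\qquad\Lambda=\tfrac12\ell-7\ln\ell,\qquad h_j=h_0e^{-\Lambda j/m},\qquad v_j=h_j\big(1,Q(j/m)\big).$$

Then $kG^2\le\ell^{-2}$ and $h_j\ge\ell^6/k$. Selections increase $z$ and occur only when $z\le Z$. So at most $K=k/\ell^5+1$ points are selected, and always $z\le Z+h_0$.

**Optimum.** Take the points $m,m-1,\dots$ until $z$ reaches $Z$. This uses at most $K\le k$ points, each with $Q(j/m)\ge Q(1)-K/m$. Therefore

$$\mathrm{OPT}\ge Q(1)Z-\psi(Z)-o(1).$$

This equals $1/2-o(1)$ in the quadratic case. In the logistic case it equals $\ln\cosh(B/4)-o(1)=\Omega(B)$.

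**Gain per unit of movement.** Fix a round with $z\le Z$, and put $\mu=\psi'(z)$. Point $j$ has score $h_0\sigma(j/m)$, where

$$\sigma(\xi)=e^{-\Lambda\xi}(Q(\xi)-\mu).$$

Let $\varepsilon=\Lambda^{-2}$. Put $R(\mu)=1/\Lambda$ in the quadratic case and $R(\mu)=\sqrt{2\mu}/\Lambda+2/\Lambda^2$ in the logistic case. We claim that every nonempty initial segment $P$ of the acceptable points satisfies

$$\sum_{j\in P}h_j\big(Q(j/m)-\mu\big)\le\big(R(\mu)+\varepsilon\big)\sum_{j\in P}h_j.\tag{9}$$

The function $\sigma$ is negative before its unique zero in $[0,1]$ and strictly log-concave after it. Hence the set where $\sigma$ is at least its value at the last point of $P$ is an interval $E=[\xi',\xi'']$, with $\sigma(\xi')\le\sigma(\xi'')$. The segment $P$ consists of the indices with $j/m\in E$, except for at most $K$ selected points and two endpoints.

Let $\bar Q$ and $\overline{Q'}$ be averages over $E$ with weight proportional to $e^{-\Lambda\xi}$. The inequality $\int_E\sigma'\ge0$ gives

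$$\bar Q-\mu\le\overline{Q'}/\Lambda.$$

This also holds if $E$ is a single point, since that point is positive and maximizes $\sigma$, so $\sigma'\ge0$ there.

In the quadratic case, $\overline{Q'}=1$. In the logistic case, Jensen's inequality gives $\overline{Q'}\le\sqrt{2\bar Q}$. Solving the resulting quadratic inequality gives $\sqrt{2\bar Q}\le\sqrt{2\mu}+2/\Lambda$. In both cases, $\bar Q-\mu\le R(\mu)$.

For (9), it remains to show that $\sum_{j\in P}\chi(j/m)\le0$, where

$$\chi(\xi)=1_E(\xi)\,e^{-\Lambda(\xi-\xi')}\big(Q(\xi)-\bar Q-\varepsilon\big).$$

If $E$ has length at most $\varepsilon$, then $\chi\le0$, because $Q$ is 1-Lipschitz. Otherwise $\int\chi\le-\varepsilon^2/2$. Since $|\chi|\le2$ and $\chi$ has total variation at most $7$, comparing the sum with the integral gives

$$\sum_{j\in P}\chi(j/m)\le-m\varepsilon^2/2+7+2(K+2).$$

This is negative for large $k$, because $m\varepsilon^2\ge k/\ell^4$. This proves (9).

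**Total gain.** For every $s$, selection probabilities are nonincreasing along the ranking. They are therefore a nonnegative combination of indicators of initial segments. By (9),

$$\mathbb E_t\langle g_t,y_t\rangle\le\big(R(\psi'(z_t))+\varepsilon\big)\,\mathbb E_t(z_{t+1}-z_t).$$

As $F$ is concave and $R\circ\psi'$ is nondecreasing,

$$\mathbb E f(\mathcal S_k)\le\int_0^{Z+h_0}\big(R(\psi'(z))+\varepsilon\big)\,dz.$$

In the quadratic case this is $(2+o(1))/\ell$. In the logistic case it is $O(1/\ell)$, because $\psi'(z)\le e^{z-Z}$ and $Z\le\ell$. Add $kG^2\le\ell^{-2}$ and compare with $\mathrm{OPT}$. ∎

### C.4 Proof of Part (c)

**Instance.** Use the quadratic case. Put $\nu=\lfloor k/(8M)\rfloor\ge k/(16M)$ and $z_*=2M+1/(2M)$.

| Type | Number of points | Vector | Score at $z$ |
|---|---|---|---|
| Scarce | $\nu$ | $(1,\,2z_*)$ | $2z_*-z$ |
| Useful | $M\nu$ | $(-1/M,\,M)$ | $M+z/M$ |
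| Filler | all others | $(-1,\,0)$ | $z$ |

Here $G=1$. The scarce and useful points together form a feasible coreset with $z=0$. So $\mathrm{OPT}\ge M^2\nu\ge Mk/16$.

Since $z$ is always a multiple of $1/M$, it never equals $z_*$. Below $z_*$, scarce points have the strictly largest score, and it is positive. Above $z_*$, the same holds for fillers. Both statements also hold for exact gains, which subtract $1/2$, $1/(2M^2)$ and $1/2$ from the three scores.

Selected points have nonnegative scores. Consequently,

$$-M^2-1\le z\le4M+2\tag{10}$$

throughout the run. Moreover, at most $\nu+1$ fillers are selected, since selecting one requires $z\ge0$.

**Counting useful selections.** We cover the rounds by three groups.

1. *Rounds with $z>z_*$.* At least $m-(M+2)\nu-1\ge m/2$ fillers always remain. Each such round therefore selects a filler with probability at least $1/2$. There are at most $2(\nu+1)$ such rounds in expectation.

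2. *Rounds with $z<z_*$ and $r>\nu/M$ scarce points remaining.* By Lemma 2(ii), each selects a scarce point with probability at least $r/(r+k/c)$. The expected number of these rounds is at most
$$\sum_{\nu/M<r\le\nu}\Big(1+\frac k{cr}\Big)\le\nu+\frac kc(1+\ln M)\le\nu+\frac{2k}M.$$

3. *Rounds with at most $\nu/M$ scarce points remaining.* During these rounds, $z$ rises by at most $\nu/M$ in total. Each useful point lowers $z$ by $1/M$. By (10), the number of useful selections is at most
$$M\big(M^2+4M+3+\nu/M\big)\le\nu+3M^3\le\nu+3k/M.$$

The expected number of useful selections is thus at most $4\nu+2+5k/M\le6k/M$. Since $F(z,w)\le w$,

$$\mathbb E f(\mathcal S_k)\le2z_*\nu+6k\le7k.$$

Hence $W\le8k$ and $\mathrm{OPT}/W\ge M/128$. ∎

## D Proof of Theorem 1

**Upper bound.** Use Theorem 2 with $\kappa\le\sqrt{2k}$.

- For $c\le1/2$, apply part (a). The term $c/\ln(2+c)$ is bounded.
- For $1/2<c\le k/4$, take the better of parts (a) and (b).
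- For $c>k/4$, apply part (b), and note that $k^{1/4}=O(c/\ln(2+c))$.

**Lower bound.** Theorem 4(a) gives the term $1/c$, and Theorem 4(b) gives $B\ln k$ for large $k$. Theorem 4(c) gives the last term with

$$M=\big\lfloor\min\{c/\ln(2+c),\,k^{1/4}\}\big\rfloor,$$

whenever $M\ge4$. When $k$ is bounded or $M<4$, the corresponding term is bounded and $\Gamma\ge1$ suffices. The largest of the three terms is at least a third of their sum.

**Leading constant.** For the squared loss, take $\beta=1/2$ and $\delta=(\ln k)^{-1/4}$ in (8). The condition on $c$ implies $c=o(k)$, and $\ln(2+\kappa)\le\frac12\ln k+O(1)$. Thus $\Gamma\le(\frac14+o(1))\ln k$, which matches Theorem 4(b). ∎
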